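# The best order of conditioning among polynomial formulations of the step equations in interior methods for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The step equations of an interior method for convex quadratic optimization can be formulated in many ways. We ask how well conditioned the best formulation is. We admit nonsingular systems of any size, symmetric or not, whose entries are polynomials of degree $d$ in the nonzeros of the Hessian and Jacobian, and that remain valid when those nonzeros are perturbed. To account for cancellation during assembly, the norm of the matrix is maximized over relative perturbations of a fixed size. With this measure of conditioning, a symmetric diagonal scaling of the saddle-point matrix, of order $N$, has condition number at most $O(dN^2)$ times that of any such formulation, at every iterate. If the Jacobian has full row rank, there is no regularization, and the iterates satisfy the usual central-path estimates, the optimal order for fixed $d$ is $\Theta(\mu^{-1/\nu})$. Here $\mu$ is the barrier parameter, and $\nu$ is the least number of nonzeros that must be changed to raise the rank of a limiting saddle-point matrix. Neither strict complementarity nor the LICQ is assumed. An explicit scaling attains this order, and every $\nu\in\{1,2,\dots,\infty\}$ occurs in linear optimization.

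**Keywords:** Convex quadratic optimization, primal-dual interior methods, condition number, degeneracy, diagonal scaling, componentwise distance to singularity

## 1 Introduction

Our setting is the convex quadratic problem

$$\begin{aligned}&\underset{x,\,r}{\text{minimize}}\ \ c^Tx+\tfrac12x^THx+\tfrac12\|D_1x\|^2+\tfrac12\|r\|^2\\ &\text{subject to } Ax+D_2r=b,\quad x\ge0,\end{aligned}\tag{1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, and the diagonal regularization matrices $D_1$ and $D_2$ may be zero.

An interior method for (1) obtains each step from a linear system that has many equivalent formulations. They include the normal equations $K_1$, the saddle-point matrix $K_2$, the unreduced matrix $K_3$, and its symmetrizations $K_{3S}$ and $K_{3.5}$. Greif, Moulding, and Orban (2014) show that the unreduced matrices can remain well conditioned when $K_2$ does not, and Morini, Simoncini, and Tani (2016) refine their estimates. Ghannad, Orban, and Saunders (2020) obtain the same benefit at the size of $K_2$. Their matrix $K_{2.5}$ has a nonsingular limit under strict complementarity, given either fixed regularization or suitable rank and definiteness conditions. They also provide software in which further formulations can be added and compared. More recently, Arrizabalaga and Manchester (2026) propose a symmetric system whose eigenvalues remain bounded in magnitude.

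These works analyze one formulation at a time. They leave open whether some other formulation, perhaps much larger or unsymmetric, remains well conditioned on degenerate problems when the regularization is removed, and what can be achieved if none does. An answer requires a lower bound that holds for a whole class of formulations.

We make four contributions:

1. We define *polynomial formulations*, which include $K_2$, $K_{2.5}$, $K_3$, $K_{3S}$, $K_{3.5}$, and $K_1$ for linear problems. We measure them by a condition number that accounts for cancellation during assembly.
2. We prove that, in this measure, no formulation of degree $d$ improves on the best diagonal scaling of $K_2$ by more than a factor $O(d(n+m)^2)$. The factor does not depend on the data, the iterate, or the size of the formulation (Theorem 1).
3. Under the usual central-path estimates, with $A$ of full row rank and no regularization, we show that the best order is exactly $\mu^{-1/\nu}$ for a combinatorial index $\nu$, and we give a scaling that attains it. Vanishing regularization is also covered (Theorem 2).
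4. For every $k\ge1$, we exhibit a linear problem on which the best order is $\mu^{-1/k}$, while $\operatorname{cond}(K_{2.5})$ grows at least like $\mu^{-1}$.

The best diagonal scaling of a given matrix is a classical subject; see Bauer (1963) and, for algorithms, Qu, Gao, Hinder, Ye, and Zhou (2022). The result closest to Theorem 1 is due to Rump (1999), with the sharp constant found by Zhang (2026): a matrix that is ill conditioned under every diagonal scaling is componentwise close to a singular matrix. We cannot use it, because a formulation need only be valid when $A$ and $A^T$ are perturbed together, and the statement fails for real symmetric perturbations (Rump, 2003). Our main technical step is a version for *complex* symmetric perturbations that leave the barrier terms untouched. The idea of comparing complex perturbations with diagonal scalings comes from Doyle (1982).

Section 2 defines the class of formulations, and Section 3 collects three lemmas. Section 4 treats an arbitrary iterate, and Section 5 treats the limit $\mu\searrow0$. Section 6 gives examples, and Section 7 discusses the scope of the results.

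### Notation

We write $N:=n+m$, $X:=\operatorname{diag}(x)$ and $Z:=\operatorname{diag}(z)$. The vector of ones is $e$, and $e_i$ is the $i$th coordinate vector. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\operatorname{cond}(B):=\|B\|\,\|B^{-1}\|$, and $B^\dagger$ is the pseudo-inverse. Absolute values and inequalities between matrices are entrywise. A complex matrix is symmetric if $B=B^T$. We set $\min\emptyset=\infty$ and $1/\infty=0$.

## 2 Interior methods

At an iterate with $(x,z)>0$, a primal-dual method solves a system with matrix

$$K_3=\begin{bmatrix}-(H+D_1^2)&A^T&I\\A&D_2^2&\\Z&&X\end{bmatrix}.$$

Eliminating the last block yields $K_2$, which we abbreviate to $K$ and split as

$$K=K_0+JW,\qquad K_0:=\begin{bmatrix}-H&A^T\\A&0\end{bmatrix},\quad J:=\begin{bmatrix}-I_n&\\&I_m\end{bmatrix},\quad W:=\begin{bmatrix}W_1&\\&D_2^2\end{bmatrix},\tag{2}$$

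where $W_1:=D_1^2+X^{-1}Z$. Note that $|K|=|K_0|+W$. We assume throughout that $\begin{bmatrix}A&D_2\end{bmatrix}$ has full row rank, so that $G:=K^{-1}$ exists.

The matrix $K_{2.5}$ is $SKS$ with $S=\operatorname{diag}(X^{1/2},I)$. The best condition number obtainable by a scaling of this kind is

$$\kappa_*:=\inf\{\operatorname{cond}(SKS)\mid S\text{ diagonal and positive definite}\}.$$

To use a formulation, one assembles a matrix and a right-hand side, solves the system, and recovers the step. The same formulas work if the nonzeros of $H$ and $A$ take slightly different values. We make this the definition. Let $\mathcal E$ be the space of real symmetric matrices that vanish wherever $K_0$ does.

**Definition 1 (Polynomial formulation)** *A formulation of degree $d\ge1$ at a given iterate is a square matrix $L(E)$, of any order, whose entries are polynomials of degree at most $d$ in $E\in\mathcal E$, such that $L(0)$ is nonsingular and*

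$$(K+E)^{-1}=R(E)+Q(E)L(E)^{-1}P(E)\tag{3}$$

*for all $E\in\mathcal E$ near zero. Here $P$, $Q$ and $R$ are polynomial matrices of any degree.*

The coefficients may depend arbitrarily on the iterate, the regularization and the problem. With so much freedom, $\operatorname{cond}(L(0))$ alone says nothing: the formulation $L(E)=K^{-1}(K+E)$ has $L(0)=I$, and the difficulty has moved into its assembly. We therefore measure the norm on nearby data as well.

**Definition 2 (Assembly condition number)** *For $0<\varepsilon\le1$,*

$$\kappa_\varepsilon(L):=\|L(0)^{-1}\|\,\max\{\|L(E)\|\mid E\in\mathcal E,\ |E|\le\varepsilon|K_0|\}.$$

For the formulations in common use, this is essentially the ordinary condition number. Call $L$ *cancellation-free* if each entry is an affine function of the entries of $K_0+E$ whose nonzero terms all have the same sign at $E=0$. Then $|L(E)|\le2|L(0)|$ whenever $|E|\le|K_0|$. If $L$ has order $n_L$, comparison of Frobenius norms gives

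$$\operatorname{cond}(L(0))\le\kappa_\varepsilon(L)\le2\sqrt{n_L}\,\operatorname{cond}(L(0)).\tag{4}$$

Because $K^{-1}$ is the leading block of $K_3^{-1}$, both $K_2$ and $K_3$ are cancellation-free formulations of degree one. So are all their row and column scalings, including $K_{2.5}$, $K_{3S}$ and $K_{3.5}$. When $H=0$, the matrix $K_1=AW_1^{-1}A^T+D_2^2$ is a formulation of degree two, and comparison of traces gives $\kappa_\varepsilon\le4m\operatorname{cond}(K_1)$.

## 3 Preliminary results

Convexity enters through the identity

$$g^TJKg=u^THu+g^TWg,\qquad g=(u,v)\in\mathbb R^n\times\mathbb R^m.\tag{5}$$

**Lemma 1** *For all indices $a$ and $j$, we have $W_{jj}G_{ja}^2\le|G_{aa}|$. In particular, $W_{jj}|G_{jj}|\le1$.*

**Proof.** Take $g=Ge_a$ in (5). The left side equals $\pm G_{aa}$. □

**Lemma 2** *Let $K'=K_0+JW'$, where $W'$ is diagonal and $W/\gamma\le W'\le\gamma W$ for some $\gamma\ge1$. Then $\operatorname{cond}(SK'S)\le\gamma^2\operatorname{cond}(SKS)$ for every positive definite diagonal $S$.*

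**Proof.** By (5) applied to $K'$, a null vector of $K'$ is annihilated by $W'$, hence by $W$ and by $K$. Thus $K'$ is nonsingular. Scaling preserves the form (2), so we may take $S=I$. From $\|W\|\le\|K\|$ we obtain $\|K'\|\le\gamma\|K\|$.

By (5), $\|W^{1/2}K^{-1}\|^2\le\|K^{-1}\|$, and likewise for $K'$. Moreover,

$$K'^{-1}-K^{-1}=K'^{-1}J(W-W')K^{-1},\qquad|W-W'|\le(\gamma^{1/2}-\gamma^{-1/2})(WW')^{1/2}.$$

Hence $t:=(\|K'^{-1}\|/\|K^{-1}\|)^{1/2}$ satisfies $t^2\le1+(\gamma^{1/2}-\gamma^{-1/2})t$, which gives $t^2\le\gamma$. □

The next lemma is a form of the classical relation between scalings and cyclic products; see von Golitschek, Rothblum, and Schneider (1983).

**Lemma 3** *Let $(U_{ij})$ and $(h_{ij})$ be symmetric nonnegative matrices of the same order.*

*(a) Suppose that positive vectors $p$ and $q$ satisfy $p_iU_{ij}q_j\le1$ and $h_{ji}\le q_jp_i$ for all $i,j$. Then $s_j:=\sqrt{p_jq_j}$ satisfies $s_iU_{ij}s_j\le1$ and $h_{ij}\le s_is_j$.*

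*(b) Such $p$ and $q$ exist if $(h_{ij})$ has no zero column and, for all $k\ge1$ and all indices,*

$$h_{a_1b_1}U_{b_1a_2}\,h_{a_2b_2}U_{b_2a_3}\cdots h_{a_kb_k}U_{b_ka_1}\le1.\tag{6}$$

**Proof.** For (a), multiply the inequalities for $(i,j)$ and $(j,i)$ and take square roots.

For (b), let $q_a$ be the supremum of the products $h_{a_1b_1}U_{b_1a_2}\cdots h_{a_kb_k}U_{b_ka_{k+1}}$ with $a_1=a$ and $k\ge0$, where the empty product is $1$. By (6), deleting a cycle does not decrease a product, so $1\le q_a<\infty$. By construction, $h_{ai}U_{ij}q_j\le q_a$. It remains to set $p_i:=\max_ah_{ai}/q_a>0$. □

## 4 Conditioning during the iterations

**Theorem 1 (Lower bound for all polynomial formulations)** *At any iterate with $(x,z)>0$, every formulation $L$ of degree $d$ satisfies*

$$\kappa_*\le\frac{532\,(d+1)\,N^2}{\varepsilon}\,\kappa_\varepsilon(L)\qquad(0<\varepsilon\le1).$$

Say that $K$ is *$\eta$-regular* if $K+E$ is nonsingular for every complex symmetric $E$ with $|E|\le\eta|K_0|$. We show that a well-conditioned formulation makes $K$ regular, and that a regular $K$ has a good scaling. Real perturbations would not suffice. For a regularized linear problem, $K+E$ is quasi-definite, hence nonsingular, for every $E\in\mathcal E$.

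### 4.1 From a formulation to regularity

**Proposition 1** *If $L$ is a formulation of degree $d$, then $K$ is $\eta$-regular for $\eta=\varepsilon/\bigl(4(d+1)\kappa_\varepsilon(L)\bigr)$.*

**Proof.** Let $\Lambda$ be the maximum in Definition 2, and let $\eta_0:=\varepsilon/(d+1)$. Consider a complex symmetric $E=E_1+\mathrm iE_2$ with $|E|\le\eta_0|K_0|$, where $E_1,E_2\in\mathcal E$. For $t\in[-1,1]$ we have $|E_1+tdE_2|\le\varepsilon|K_0|$, so $\|L(E_1+tdE_2)\|\le\Lambda$.

Bernstein's inequality states that a polynomial of degree at most $d$ bounded by $\Lambda$ on $[-1,1]$ is bounded at $\mathrm iy$, $y\ge0$, by $\Lambda(y+\sqrt{1+y^2})^d\le\Lambda\exp(dy)$. Apply it with $y=1/d$ to $u^*L(E_1+tdE_2)v$, for unit vectors $u$ and $v$. We obtain $\|L(E)\|\le\exp(1)\Lambda$.

Now let $|E|\le\eta|K_0|$. The Schwarz lemma, applied to $t\mapsto L(tE)-L(0)$ on the disk $|t|\le\eta_0/\eta$, gives

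$$\|L(E)-L(0)\|\le(1+\exp(1))\,\Lambda\,\eta/\eta_0<\Lambda/\kappa_\varepsilon(L)=1/\|L(0)^{-1}\|.$$

Hence $L(E)$ is nonsingular. By (3),

$$(K+E)\bigl(\det L(E)\,R(E)+Q(E)\operatorname{adj}(L(E))P(E)\bigr)=\det L(E)\,I$$

on an open subset of $\mathcal E$. This polynomial identity extends to complex $E$, so $K+E$ is nonsingular. □

### 4.2 From regularity to a scaling

For a complex symmetric matrix $\Gamma$, define

$$h_{ab}(\Gamma):=\max\bigl(|\Gamma_{ab}|,\ |\Gamma_{aa}\Gamma_{bb}|^{1/2}\bigr).$$

A symmetric perturbation changes two entries at once, and their effects on the inverse may cancel. The second term in $h_{ab}$ compensates for this cancellation.

For a function $f\ge0$ on the unit circle, or on a product of unit circles, let $\langle f\rangle$ be the exponential of the mean of $\log f$, with $\exp(-\infty)=0$. This is the geometric mean used in the Mahler measure, and it is multiplicative.

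**Lemma 4 (Triangle inequality in the mean)** *Let $B$ be complex symmetric, let $\omega>0$, and let $a,b,i,j$ be indices, not necessarily distinct. Suppose that $B(\zeta):=B+\zeta\omega(e_ie_j^T+e_je_i^T)$ is nonsingular for $|\zeta|\le1$. With $h$ evaluated at $\Gamma:=B(\zeta)^{-1}$ and means taken over $|\zeta|=1$,*

$$\omega\langle h_{ij}\rangle\le11,\qquad\omega\langle h_{ai}\rangle\langle h_{jb}\rangle\le66\,\langle h_{ab}\rangle.$$

**Proof.** The determinant of $B(\zeta)$ and its $(a,a)$, $(b,b)$ and $(a,b)$ cofactors are polynomials of degree at most two. Those that are not identically zero have at most eight roots in total. Let $\lambda(\zeta)$ be the largest of $1$ and the reciprocal distances from $\zeta$ to these roots.

For $t\ge1$, a disk of radius $1/t$ covers at most a fraction $1/(2t)$ of the unit circle with its interior. Thus $\lambda>t$ on at most a fraction $4/t$, and

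$$\log\langle\lambda\rangle\le\int_1^\infty\min(1,4/t)\,\frac{dt}{t}=1+\log4<\log11.$$

It therefore suffices to show that, wherever $\lambda$ is finite,

$$\omega h_{ij}\le\lambda,\qquad\omega h_{ai}h_{jb}\le6\lambda h_{ab}.\tag{7}$$

Let $\sigma^2=\Gamma_{ii}\Gamma_{jj}$. Then

$$\det B(\zeta+t)/\det B(\zeta)=\bigl(1+t\omega(\Gamma_{ij}+\sigma)\bigr)\bigl(1+t\omega(\Gamma_{ij}-\sigma)\bigr).$$

Every root $t$ has $|t|\ge1/\lambda$, so $\omega|\Gamma_{ij}\pm\sigma|\le\lambda$. The first inequality in (7) follows.

Each $f\in\{\Gamma_{aa},\Gamma_{bb},\Gamma_{ab}\}$ either vanishes identically, or $f'/f$ is a sum of at most four terms $\pm1/(\zeta-\text{root})$. In both cases $|f'|\le4\lambda|f|$ and $|f''|\le20\lambda^2|f|$. Differentiating the inverse gives

$$\Gamma_{ab}'=-\omega(\Gamma_{ai}\Gamma_{jb}+\Gamma_{aj}\Gamma_{ib}),\qquad\Gamma_{aa}''=2\omega^2(\Gamma_{ai}^2\Gamma_{jj}+\Gamma_{aj}^2\Gamma_{ii}+2\Gamma_{ai}\Gamma_{aj}\Gamma_{ij}).\tag{8}$$

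The first formula, applied to $\Gamma_{aa}$ and $\Gamma_{bb}$, yields

$$\omega|\Gamma_{ai}\Gamma_{aj}|\le2\lambda|\Gamma_{aa}|,\qquad\omega|\Gamma_{bi}\Gamma_{bj}|\le2\lambda|\Gamma_{bb}|.\tag{9}$$

We now use the elementary inequality $|\xi_1|\le|\xi_1+\xi_2|+|\xi_1\xi_2|^{1/2}$ twice. First take $\xi_1=\omega\Gamma_{ai}\Gamma_{jb}$ and $\xi_2=\omega\Gamma_{aj}\Gamma_{ib}$. By (8) and (9),

$$\omega|\Gamma_{ai}\Gamma_{jb}|\le4\lambda|\Gamma_{ab}|+2\lambda|\Gamma_{aa}\Gamma_{bb}|^{1/2}\le6\lambda h_{ab}.$$

Next take $\xi_1=\omega^2\Gamma_{ai}^2\Gamma_{jj}$ and $\xi_2=\omega^2\Gamma_{aj}^2\Gamma_{ii}$. By (8), (9) and $\omega h_{ij}\le\lambda$,

$$|\xi_1+\xi_2|\le(10+4)\lambda^2|\Gamma_{aa}|,\qquad|\xi_1\xi_2|^{1/2}\le2\lambda^2|\Gamma_{aa}|.$$

Thus $|\xi_1|\le16\lambda^2|\Gamma_{aa}|$, and so

$$\omega|\Gamma_{ai}|\,|\Gamma_{jj}\Gamma_{bb}|^{1/2}\le4\lambda h_{ab}.$$

Exchanging $(a,i)$ with $(b,j)$ gives $\omega|\Gamma_{aa}\Gamma_{ii}|^{1/2}|\Gamma_{jb}|\le4\lambda h_{ab}$. Finally,

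$$\omega|\Gamma_{aa}\Gamma_{ii}|^{1/2}|\Gamma_{jj}\Gamma_{bb}|^{1/2}\le\omega h_{ij}h_{ab}\le\lambda h_{ab}.$$

These four bounds cover all possible values of $h_{ai}h_{jb}$, which proves (7). □

**Proposition 2** *If $K$ is $\eta$-regular and $0<\eta\le1$, then $\kappa_*\le133N^2/\eta$.*

**Proof.** Let $\omega_{ij}:=\tfrac12\eta|K_0|_{ij}$. Introduce a variable $\zeta_{ij}$ for each $i\le j$, and define

$$\Gamma(\zeta):=\Bigl(K+\sum_{i\le j}\zeta_{ij}\omega_{ij}(e_ie_j^T+e_je_i^T)\Bigr)^{-1}.$$

By regularity, $\Gamma$ is holomorphic near the closed unit polydisk. Write $h_{ab}:=h_{ab}(G)$ and $\hat h_{ab}:=\langle h_{ab}(\Gamma(\zeta))\rangle$, with the mean taken over all $|\zeta_{ij}|=1$. Jensen's inequality $|f(0)|\le\langle|f|\rangle$, applied one variable at a time to $\Gamma_{ab}$ and to $\Gamma_{aa}\Gamma_{bb}$, shows that $h_{ab}\le\hat h_{ab}$.

Put $V:=\eta|K_0|/132$. Apply Lemma 4 in the variable attached to $\{i,j\}$, and then take geometric means over the other variables. This gives

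$$\hat h_{ij}V_{ij}\le1,\qquad\hat h_{ai}V_{ij}\hat h_{jb}\le\hat h_{ab},\tag{10}$$

which is trivial if $V_{ij}=0$. Lemma 1 gives $W_{jj}h_{aj}^2\le|G_{aa}|$, and hence the corresponding inequalities for the unperturbed diagonal:

$$h_{jj}W_{jj}\le1,\qquad h_{aj}W_{jj}h_{jb}\le h_{ab}.\tag{11}$$

Let $U_{ij}:=\max(V_{ij},W_{ij})$. We verify (6) by induction on $k$. Suppose that one of the factors taken from $U$ equals a diagonal entry of $W$ in the same position. If $k=1$, the first inequality in (11) applies. If $k>1$, the second bounds the product by a shorter cyclic product. Otherwise, all factors taken from $U$ are entries of $V$. Replace $h$ by $\hat h$, apply the second inequality in (10) $k-1$ times, and then apply the first.

Lemma 3 now provides $S=\operatorname{diag}(s)$ such that all entries of $SUS$ and of $|(SKS)^{-1}|$ are at most one. Moreover,

$$|K|=|K_0|+W\le(132/\eta+1)U\le(133/\eta)U.$$

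Hence $\|SKS\|\le133N/\eta$ and $\|(SKS)^{-1}\|\le N$. □

**Proof of Theorem 1.** Because $\kappa_\varepsilon(L)\ge1$, the number $\eta$ in Proposition 1 is at most one. Insert it in Proposition 2. □

The proof of Proposition 2 uses convexity only for (11). With $W=0$ and $K_0=K$, it applies to every nonsingular real symmetric matrix.

### 4.3 Dependence on the degree

Polynomial preconditioning shows that the factor $d$ in Theorem 1 has the right order.

**Proposition 3** *For every $d\ge1$ and every positive definite diagonal $S$, there is a symmetric formulation $L$ of degree $d$ and order $N$ such that*

$$\kappa_1(L)\le5\max\bigl(1,\ 8\sqrt N\operatorname{cond}(SKS)/d\bigr).$$

**Proof.** Multiply $S$ by a scalar so that $\|SKS\|_F=\frac12$, and let $B(E):=S(K+E)S$. Then $\|B(E)\|\le1$ for $|E|\le|K_0|$, and the eigenvalues of $B(0)$ have magnitude at least $1/(2\sqrt N\operatorname{cond}(SKS))$.

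Let $k$ be the largest odd integer with $2k-1\le d$, so that $d\le4k$. With $T_k$ the Chebyshev polynomial, define the odd polynomial of degree $2k-1$

$$\psi(t):=\frac1k\int_0^t\bigl(T_k(\xi)/\xi\bigr)^2\,d\xi.$$

On $[0,1]$, the function $|T_k(\xi)|=|\sin(k\arcsin\xi)|$ is at most $\min(1,k\xi)$, and it is at least $2k\xi/\pi$ when $\xi\le1/k$. Therefore

$$(4/\pi^2)\min(1,k|t|)\le|\psi(t)|\le2\qquad(|t|\le1),$$

and $L(E):=\psi(B(E))$ satisfies the stated bound. Writing $\psi(t)=t\tilde\psi(t)$, we have $(K+E)^{-1}=SL(E)^{-1}\tilde\psi(B(E))S$, which is (3). □

## 5 Conditioning in the limit

We now fix $H$ and $A$ and let $\mu\searrow0$. The constants in $O$, $\Omega$ and $\Theta$ may depend on $H$, $A$ and the constants in the following assumption.

**Assumption 1** *There is a partition $\mathcal A\cup\mathcal I\cup\mathcal D$ of $\{1,\dots,n\}$ such that*

$$\begin{aligned}x_j&=\Theta(\mu),&z_j&=\Theta(1)&&(j\in\mathcal A),\\x_j&=\Theta(1),&z_j&=\Theta(\mu)&&(j\in\mathcal I),\\x_j&=\Theta(\sqrt\mu),&z_j&=\Theta(\sqrt\mu)&&(j\in\mathcal D).\end{aligned}$$

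*The regularization is $D_1=\delta I$ and $D_2=\delta I$, where $\delta\ge0$ tends to zero with $\mu$. Either $A$ has full row rank or $\delta^2=\Omega(\mu)$.*

These are the usual estimates near the central path; see Wright (1997) for linear problems and Illés, Peng, Roos, and Terlaky (2000) for complementarity problems. Strict complementarity corresponds to $\mathcal D=\emptyset$. The main case is $\delta=0$. Positive $\delta$ allows for regularization that modifies the matrix but not the solution, as in Friedlander and Orban (2012). We set

$$\tau:=\mu+\delta^2.$$

### 5.1 The index of the limiting matrix

Let $\mathcal B:=\mathcal I\cup\mathcal D$ and $\mathcal F:=\{1,\dots,N\}\setminus\mathcal A$. Let $I_{\mathcal D}$ be diagonal, with ones on $\mathcal D$ and zeros on $\mathcal I$. Define the matrix, indexed by $\mathcal F$,

$$M:=\begin{bmatrix}-(H_{\mathcal B\mathcal B}+I_{\mathcal D})&A_{\mathcal B}^T\\A_{\mathcal B}&0\end{bmatrix}.\tag{12}$$

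**Definition 3 (Index)** *The index $\nu\in\{1,2,\dots,\infty\}$ of a matrix is the least number of its nonzero entries that must be changed to increase its rank. The changes need not preserve symmetry.*

Thus $\nu=\infty$ exactly when the rank equals the structural rank. The same condition underlies the combinatorial relaxation method of Murota (1995). From now on, $\nu$ is the index of $M$.

Let $\mathcal N\subseteq\mathcal F$ be the set of indices at which some null vector of $M$ is nonzero. A *chain* of length $k$ is a sequence $(i_1,j_1),\dots,(i_k,j_k)$ of positions of nonzeros of $M$ such that

$$j_1\in\mathcal N,\qquad M^\dagger_{j_{t+1}i_t}\ne0\quad(1\le t<k).$$

The chain is *complete* if $i_k\in\mathcal N$. Chains are a coordinate version of the Wong sequences that Ivanyos, Karpinski, Qiao, and Santha (2015) use to increase the rank within a space of matrices.

**Lemma 5** *The index $\nu$ is the least length of a complete chain.*

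**Proof.** Both quantities are infinite if $M$ is nonsingular. Otherwise, let the columns of $Y$ be an orthonormal basis of $\operatorname{Null}(M)$, and let $E$ be supported on the nonzeros of $M$. For small $\xi$, eliminating the block that corresponds to the range of $M$ gives $\operatorname{rank}(M+\xi E)=\operatorname{rank}M+\operatorname{rank}\Sigma(\xi)$, where

$$\Sigma(\xi)=\sum_{k\ge1}(-1)^{k-1}\xi^k\,Y^TE(M^\dagger E)^{k-1}Y.$$

Expand the $k$th coefficient in the entries of $E$. Its nonzero terms correspond exactly to the complete chains of length $k$ in the support of $E$.

Suppose that $\operatorname{rank}(M+E)>\operatorname{rank}M$. Then some minor of $M+\xi E$ of order $\operatorname{rank}M+1$ is a nonzero polynomial, so $\Sigma\not\equiv0$. The support of $E$ therefore contains a complete chain. Deleting the portions between repeated positions leaves a complete chain whose length is at most the number of nonzeros of $E$.

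Conversely, take a shortest complete chain, of length $k$, and let $E$ be the indicator matrix of its positions. By minimality, any complete chain in the support of $E$ starts at the first position, ends at the last, and advances by at most one position per step. The given chain is thus the only one of length $k$. Hence $\Sigma\not\equiv0$, and $k$ changes increase the rank. □

We next define the scaling. Set $\ell_j:=0$ for $j\in\mathcal N$. For other $j\in\mathcal F$, let $\ell_j$ be the least $k$ such that $M^\dagger_{ji_k}\ne0$ for some chain of length $k$. Let

$$\ell_i':=\min\{\ell_j\mid M_{ij}\ne0\}.$$

Then $\ell_i'+1$ is the least length of a chain that ends in row $i$. Given $\mathcal N$, these numbers and $\nu$ are found by breadth-first search on the patterns of $M$ and $M^\dagger$.

Let $f(k):=\max(0,1-k/\nu)$ for finite $k$, and let $f(\infty):=0$. With $\alpha_j:=f(\ell_j)$ and $\beta_j:=f(\ell_j')$, define $S_\nu:=\operatorname{diag}(s)$ by

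$$s_j:=\begin{cases}x_j^{1/2}&(j\in\mathcal A),\\\tau^{(\beta_j-\alpha_j)/2}&(j\in\mathcal F).\end{cases}\tag{13}$$

On $\mathcal A$, this is the scaling of $K_{2.5}$.

### 5.2 The optimal order

**Theorem 2 (Limiting order)** *Under Assumption 1, both $\kappa_*$ and $\operatorname{cond}(S_\nu KS_\nu)$ are $\Theta(\tau^{-1/\nu})$.*

The weights $W_{jj}$ are $\Theta(1/\mu)$ on $\mathcal A$, $\Theta(\tau)$ on $\mathcal I$ and $\Theta(1)$ on $\mathcal D$. By Lemma 2, replacing those on $\mathcal D$ by $1$ changes $\operatorname{cond}(SKS)$ by a bounded factor, uniformly in $S$. We make this replacement in Lemma 6 and in the proof of Theorem 2. Then $K_{\mathcal F\mathcal F}=M+O(\tau)$.

**Lemma 6 (Entries of the inverse)** *We have $\|G\|=O(1/\tau)$. Moreover, for $i,j\in\mathcal F$:*

*(a) if $i\notin\mathcal N$, then $G_{ji}=G_{ij}=O(1)$;*

*(b) if $i,j\notin\mathcal N$, then $G_{ji}=M^\dagger_{ji}+O(\tau)$;*

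*(c) if $j\in\mathcal N$, then $|G_{jj}|=\Theta(1/\tau)$.*

**Proof.** Let $g=(u,v)$, and let $\theta:=g^TJKg=u^T(H+W_1)u+\delta^2\|v\|^2$. Then $\tau\|u\|^2=O(\theta)$ and $\delta^2\|v\|^2\le\theta$. Because $\|H+W_1\|=O(1/\mu)$, we also have $\mu\|(H+W_1)u\|^2=O(\theta)$. The first block row of $K$ then gives $\mu\|A^Tv\|^2=O(\mu\|Kg\|^2+\theta)$. Under either alternative in Assumption 1, it follows that

$$\tau\|g\|^2=O\bigl(\tau\|Kg\|^2+g^TJKg\bigr)\tag{14}$$

uniformly in $g$. Since $g^TJKg\le\|g\|\,\|Kg\|$, we obtain $\|G\|=O(1/\tau)$.

We have $\|(K_{\mathcal A\mathcal A})^{-1}\|=O(\mu)$. Eliminating that block shows that $\hat G:=G_{\mathcal F\mathcal F}$ equals $(M+\Xi)^{-1}$ with $\Xi=O(\tau)$. If $i\notin\mathcal N$, then $e_i$ is orthogonal to $\operatorname{Null}(M)$, so $e_i=MM^\dagger e_i$ and

$$\hat Ge_i=M^\dagger e_i-\hat G\,\Xi M^\dagger e_i.$$

This proves (a). If also $j\notin\mathcal N$, then row $j$ of $\hat G$ is $O(1)$ by (a), and (b) follows.

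If $j\in\mathcal N$, fix $w\in\operatorname{Null}(M)$ with $w_j\ne0$. From $w=\hat G\,\Xi w$ we get $\|Ge_j\|=\Omega(1/\tau)$. Taking $g=Ge_j$ in (14) gives $1/\tau=O(\tau+|G_{jj}|)$, which proves (c). □

**Proof of Theorem 2.** We begin with the upper bound. The definitions of $\ell$ and $\ell'$ give $\ell_i'\le\ell_j$ if $M_{ij}\ne0$, and $\ell_j\le\ell_i'+1$ if $M^\dagger_{ji}\ne0$. Lemma 5 gives $\ell_j'\ge\nu-1$ for $j\in\mathcal N$. Thus the exponents $\alpha_j,\beta_j\in[0,1]$ satisfy

$$\begin{aligned}M_{ij}\ne0&\ \Longrightarrow\ \beta_i\ge\alpha_j,\\M^\dagger_{ji}\ne0&\ \Longrightarrow\ \alpha_j\ge\beta_i-1/\nu,\\j\in\mathcal N&\ \Longrightarrow\ \alpha_j=1,\ \ \beta_j\le1/\nu.\end{aligned}\tag{15}$$

We claim that, for $i,j\in\mathcal F$,

$$|K_{ij}|\,\tau^{\beta_i-\alpha_j}=O(1),\qquad|G_{ji}|\,\tau^{\alpha_j-\beta_i}=O(\tau^{-1/\nu}).\tag{16}$$

The first estimate follows from (15) if $M_{ij}\ne0$, and from $K_{ij}=O(\tau)$ otherwise. The second follows from Lemma 6 and (15) in each of four cases:

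| Case | Order of $G_{ji}$ | Lower bound on $\alpha_j-\beta_i$ |
|---|---|---|
| $i,j\in\mathcal N$ | $O(1/\tau)$ | $1-1/\nu$ |
| exactly one of $i,j$ in $\mathcal N$ | $O(1)$ | $-1/\nu$ |
| $i,j\notin\mathcal N$ and $M^\dagger_{ji}\ne0$ | $O(1)$ | $-1/\nu$ |
| $i,j\notin\mathcal N$ and $M^\dagger_{ji}=0$ | $O(\tau)$ | $-1$ |

As in Lemma 3(a), multiply the estimates (16) for $(i,j)$ and $(j,i)$ and take square roots. This gives

$$s_i|K_{ij}|s_j=O(1),\qquad|G_{ij}|/(s_is_j)=O(\tau^{-1/\nu})\tag{17}$$

for $i,j\in\mathcal F$.

Now let $j\in\mathcal A$, so that $s_j^2=\Theta(\mu)$. If $i\in\mathcal A$, then $K_{ij}=O(1/\mu)$. If $i\in\mathcal F$, then $K_{ij}=O(1)$ and $s_i\le\tau^{-1/2}\le\mu^{-1/2}$. In both cases the first estimate in (17) holds. Lemma 1 and $W_{jj}s_j^2=\Theta(1)$ give

$$G_{ij}^2/(s_is_j)^2=O\bigl(|G_{ii}|/s_i^2\bigr).$$

The right side is $O(1)$ for $i\in\mathcal A$ by Lemma 1, and $O(\tau^{-1/\nu})$ for $i\in\mathcal F$ by (17). Thus (17) holds for all $i,j$, and $\operatorname{cond}(S_\nu KS_\nu)=O(\tau^{-1/\nu})$.

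The lower bound is trivial if $\nu=\infty$. Otherwise, take a complete chain of length $\nu$. By minimality, $i_t,j_{t+1}\notin\mathcal N$ for $t<\nu$. Lemma 6 shows that

$$\Pi:=|G_{j_1j_1}|\,|G_{i_\nu i_\nu}|\prod_{t=1}^{\nu}K_{i_tj_t}^2\prod_{t=1}^{\nu-1}G_{j_{t+1}i_t}^2=\Theta(\tau^{-2}).$$

Replacing $K$ by $SKS$ and $G$ by $S^{-1}GS^{-1}$ leaves $\Pi$ unchanged. The product contains $2\nu$ entries of the matrix and $2\nu$ entries of its inverse. Hence $\Pi\le\operatorname{cond}(SKS)^{2\nu}$ for every $S$, and $\kappa_*=\Omega(\tau^{-1/\nu})$. □

**Corollary 1 (The best formulation)** *Let Assumption 1 hold, and fix $\varepsilon\in(0,1]$.*

*(a) The infimum of $\kappa_\varepsilon(L)$ over all formulations of degree $d$, of all orders, is*

$$\Theta\bigl(\max(1,\ \tau^{-1/\nu}/d)\bigr),$$

*with constants independent of $d$. For fixed $d$, this order is attained by $S_\nu KS_\nu$, which is symmetric and has the size and sparsity of $K_2$.*

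*(b) Cancellation-free formulations of bounded order satisfy $\operatorname{cond}(L(0))=\Omega(\tau^{-1/\nu})$. This includes all row and column scalings of $K_2$ and $K_3$.*

*(c) If $M$ is singular and $\mathcal A\ne\emptyset$, then $\operatorname{cond}(K_{2.5})=\Omega(1/\tau)$.*

**Proof.** The lower bound in (a) follows from Theorems 1 and 2 and $\kappa_\varepsilon\ge1$. The upper bounds follow from Theorem 2, Proposition 3, $\kappa_\varepsilon\le\kappa_1$, and (4). Part (b) follows from (a) and (4).

For (c), Lemma 2 again lets us take unit weights on $\mathcal D$. The diagonal entry of $K_{2.5}$ at $j\in\mathcal A$ has magnitude at least $z_j$, so $\|K_{2.5}\|=\Omega(1)$. The scaling $\operatorname{diag}(X^{1/2},I)$ is bounded and $\mathcal N\ne\emptyset$, so Lemma 6(c) gives $\|K_{2.5}^{-1}\|=\Omega(1/\tau)$. □

## 6 Examples

Consider linear problems with $\delta=0$. On the central path $\mathcal D=\emptyset$, and the only nonzero blocks of (12) are $A_{\mathcal I}$ and its transpose. Hence $\nu$ is the index of $A_{\mathcal I}$. In particular, $\nu=\infty$ if $A_{\mathcal I}$ has full row rank or full column rank. Every finite index occurs as well.

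**Proposition 4** *For every $k\ge1$, there is a linear problem with $2k$ constraints and $2k+2$ variables whose central path satisfies Assumption 1 with $\delta=0$ and $\nu=k$. On this path, $\kappa_*=\Theta(\mu^{-1/k})$ and $\operatorname{cond}(K_{2.5})=\Omega(\mu^{-1})$.*

**Proof.** Let $B_k$ be the matrix of order $2k$ that acts on $(u_1,v_1,\dots,u_k,v_k)$ and whose rows $2t-1$ and $2t$ are the linear forms

$$u_t+v_t+u_{t+1}\quad\text{and}\quad u_t+v_t\qquad(t=1,\dots,k),$$

with $u_{k+1}:=0$. Its null space is spanned by $e_1-e_2$, and its left null space by $e_{2k-1}-e_{2k}$. Increasing its rank therefore means making it nonsingular. The matrix is block triangular, with $k$ diagonal blocks equal to the $2\times2$ matrix of ones. One change in each of those blocks is necessary and sufficient, so $B_k$ has index $k$.

Take

$$A=\begin{bmatrix}B_k&e_{2k}&-e_{2k}\end{bmatrix},\qquad b=B_ke,\qquad c=(0,\dots,0,1,1).$$

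Then $A$ has full row rank. The point $x=e$ is strictly feasible, and $y=-e/2$ gives $z=c-A^Ty>0$, so the central path exists. The solution $x=(e,0,0)$, $y=0$, $z=c$ is strictly complementary. The standard central-path estimates (Wright, 1997) give Assumption 1 with $\mathcal I=\{1,\dots,2k\}$ and $\mathcal A=\{2k+1,2k+2\}$. Now apply Theorem 2 and Corollary 1(c). □

For $k=1$, the problem is

$$\text{minimize } x_3+x_4\quad\text{subject to }\ x_1+x_2=2,\quad x_1+x_2+x_3-x_4=2,\quad x\ge0.$$

On its central path, every formulation of fixed degree, however large, has $\kappa_\varepsilon=\Omega(1/\mu)$.

For $k=2$, formula (13) scales the variables $u_1,v_1$ and the last two constraints by $\mu^{-1/4}$. It scales $u_2,v_2$ and the first two constraints by $\mu^{1/4}$. The resulting condition number is $\Theta(\mu^{-1/2})$.

## 7 Discussion

Among polynomial formulations, enlarging the system or giving up symmetry gains at most a factor that depends on the dimension, the degree and $\varepsilon$. The device behind $K_{2.5}$, a symmetric diagonal scaling of $K_2$, is thus sufficient to reach the best order on every convex quadratic problem. The particular scaling $X^{1/2}$ can be far from the best one on degenerate problems. Under Assumption 1, a formulation of fixed degree with bounded $\kappa_\varepsilon$ exists if and only if the rank of $M$ equals its structural rank.

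The lower bound is consistent with the uniformly bounded condition number that Monteiro, O'Neal, and Tsuchiya (2004) obtain from a basis preconditioner. A preconditioned matrix, with the preconditioner held fixed, is a polynomial formulation. If its ordinary condition number stays bounded while $\nu<\infty$, then relative changes in the data must be amplified by $\Omega(\tau^{-1/\nu})$ in that matrix.

Definition 1 does not cover formulations that are valid only for data with a prescribed rank structure, or that are built from a factor of $H$. Nor does it cover singular consistent systems, such as the layered systems of Bobrovnikova and Vavasis (2001). When $\nu<\infty$, a search for bounded conditioning must leave the class studied here in some such way.

We do not claim that the factor $N^2$ in Theorem 1 is sharp, and we report no numerical experiments. The scaling (13) requires the optimal partition, the set $\mathcal N$ and the pattern of $M^\dagger$. It would be useful to know whether its order can be attained at a cost comparable to that of forming $K_{2.5}$, and which indices occur in standard test collections.
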